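# Optimal Regret in Locally Differentially Private Personal Data Markets using Ellipsoid Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract—** A collector who buys personal data would like to pay each owner her cost, but that cost depends on the records she wishes to protect. Xiao, Li and Zhang studied this market under local differential privacy (LDP). They obtained regret $O(T^{5/6}\sqrt{\log T})$ for $T$ independent, well-conditioned records sold in bundles of size at least $T^{1/3}$. We propose private ellipsoid pricing (PEP), which lowers the regret to $O(T^{2/3})$ at the same privacy level and allows adversarial records. We also prove that this rate is optimal. More generally, for bundles of size $Q\le\sqrt T/\ln T$, the minimax regret under $(\epsilon,\delta)$-LDP is $\Theta\big(\frac TQ(1+\ln\min\{Q,1/\delta\})\big)$. When the logarithm diverges, we determine the leading constant in terms of the privacy level of the price.

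**Index Terms—** Local differential privacy, data pricing, ellipsoid method, minimax regret

## 1 Introduction

Personal records are increasingly bought directly from the people who produce them. A low offer loses the trade and a high one wastes money, so the collector has reason to learn how an owner's cost depends on her data. However, everything he could learn from is sensitive, including the records, the decision to sell, and the payment itself.

Xiao, Li and Zhang [1] formulated this problem with linear costs and an untrusted collector. Their main result [1, Theorem 6] is that modified stochastic gradient descent (MSGD) has regret $O(T^{5/6}\sqrt{\log T})$ over $T$ records. It requires independent and identically distributed records, a lower bound on the eigenvalues of their second-moment matrix, and bundles of at least $T^{1/3}$ records during exploitation.

To our knowledge, this is the best bound known for this market. Smaller regret is known in two neighboring settings. In one, the learner sees the features [3], [4], [5]. In the other, the learning messages are private, but the price or action may depend freely on the raw features [6], [7], [8]. Neither applies here, because the collector sees the price he pays.

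There are two obstacles to a better bound. First, a price computed from $Q$ separately perturbed records has error of order $\sqrt Q$. We instead let the owner's software evaluate a public pricing rule on the raw bundle and perturb the result once. Second, this helps only if the rule predicts the cost of an entire bundle to constant accuracy on average, although no bundle is ever observed. We achieve this with a confidence ellipsoid, and with a private rule that makes each owner explore more often when her cost is more uncertain.

Our contributions are as follows.

- We obtain regret $O(T^{2/3})$ with the same record perturbation, decision perturbation and total privacy budget as the exploitation phase of MSGD (Corollary 1). Owners retain non-negative expected payoffs.
- Our general bound (Theorem 3) needs no independence, eigenvalue or minimum-size assumption, and it covers $\delta=0$. The term proportional to the number of rounds does not grow with the dimension.
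- We prove a matching lower bound that holds for independent records and a known cost model (Theorem 4). In particular, sublinear regret is impossible with bundles of bounded size.
- We show that the rate of MSGD cannot be improved by any rule that prices the perturbed records (Proposition 2).

## 2 System Model and Problem Formulation

### 2.1 System Model

We use the market of [1]. In round $t=1,\dots,N$, an owner offers a bundle of $Q_t\le Q$ records $d_{t,j}\in\{0,1\}^n$. She may take part in several rounds with disjoint bundles. Let $T=\sum_tQ_t$ and $m=n+2$.

The feature vector $x_{t,j}\in[0,1]^m$ consists of $d_{t,j}$ and the owner's two privacy parameters. These parameters and the bundle sizes are public. The cost of a bundle is
$$c_t=w^{*\top}s_t\in[0,Q_t],\qquad s_t=\sum_jx_{t,j},$$
for an unknown $w^*\in\mathcal W=\{w:\|w\|\le m^{-1/2}\}$. Each bundle may be chosen adversarially from the past, before the coins of its own round are drawn.

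A round has three steps.

1. A published randomized rule maps the bundle to a price $p_t\ge0$.
2. The owner forms the raw decision $b_t=\mathbf 1\{p_t\ge c_t\}$. She announces $a_t=b_t$ with probability $q=e^{\epsilon_{II}}/(1+e^{\epsilon_{II}})$, and $a_t=1-b_t$ otherwise.
3. If $a_t=1$, she is paid $p_t$ and sends her perturbed records and any auxiliary message. Each record bit is flipped independently with probability $1/(1+e^{\epsilon_I/n})$. If $a_t=0$, she sends nothing more.

Here $\epsilon_I,\epsilon_{II}\in(0,1]$, so $1/2<q<3/4$. A mechanism accesses the cost only through $b_t$. As in the regret analysis of [1], the owner's software follows the protocol. We count offered records, whereas [1] counts purchased ones. In expectation, the two counts differ by a factor of at most four.

### 2.2 Preliminaries

We write $x^+=\max\{x,0\}$. Unmarked norms are Euclidean for vectors and spectral for matrices.

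**Definition 1.** *A randomized map $\mathcal A$ on bundles is $(\epsilon,\delta)$-LDP if*
$$\Pr[\mathcal A(d)\in O]\le e^\epsilon\Pr[\mathcal A(d')\in O]+\delta$$
*for all events $O$ and all bundles $d,d'$ that differ in one record. When $\delta=0$ we say $\epsilon$-LDP.*

This per-record guarantee is the one that [1] obtains for bundles through parallel composition. Changing one record changes $w^\top s_t$, for any $w\in\mathcal W$, by at most
$$\Delta=\sqrt{n/m}\in(1/2,1).$$

**Composition [9].** If step $i$ is $(\epsilon_i,\delta_i)$-LDP for every value of the earlier outputs, then any function of all the outputs is $(\sum\epsilon_i,\sum\delta_i)$-LDP.

**Additive noise.** Suppose a real statistic changes by at most one when a record changes. Adding Laplace noise, with density proportional to $e^{-\epsilon|z|}$, is $\epsilon$-LDP [9]. For $0<\delta<1/2$, adding the same noise conditioned on $|z|\le\epsilon^{-1}\ln(1+\frac{e^\epsilon-1}{2\delta})$ is $(\epsilon,\delta)$-LDP [10].

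### 2.3 Problem Statement

The collector values a bundle at $v_t=vQ_t$ and earns $a_t(v_t-p_t)$. The benchmark of [1] is the price $p_t=c_t$, so the regret is
$$R=\sum_{t=1}^N\mathbb E\big[q(v_t-c_t)-a_t(v_t-p_t)\big].$$
Put $V=(2q-1)v$. Averaging over the flip in step 2 gives the following identity.

**Proposition 1.** *We have $R=\sum_t\mathbb E\rho_t$, where*
$$\rho_t=\begin{cases}q(p_t-c_t),&p_t\ge c_t,\\ VQ_t-qc_t+(1-q)p_t,&p_t<c_t.\end{cases}\tag{1}$$
*In the second case, $VQ_t-qc_t\le\rho_t\le VQ$.*

We assume $V\ge q$, which makes $p_t=c_t$ optimal. Some such condition is implicit in [1, Proposition 1], since otherwise the collector may do better by offering zero and waiting for flipped decisions.

Our lower bounds use the *two-point instance*. Its records are independent and equally likely to be all-zero or all-one. Its parameter is $w^*=(\mathbf 1_n/\sqrt{nm},0,0)$, so a record costs $0$ or $\Delta$. It meets the eigenvalue assumption of [1] once redundant coordinates are projected out, as prescribed there.

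## 3 Online Learning Algorithm for Collector

### 3.1 Limits of Pricing the Perturbed Records

One might keep the form of the MSGD price and improve only the learning. This cannot help.

**Proposition 2.** *Fix $n$ and the privacy parameters, with $\delta<1/2$. On the two-point instance, a round with $Q$ records has expected loss $\Omega(\sqrt{Q\ln Q})$, even if $w^*$ is known, in each of these cases:*

*(a) the price depends on the bundle only through the perturbed records;*

*(b) the collector's view satisfies Definition 1 for all pairs of bundles of size $Q$.*

At $Q=T^{1/3}$, the total is $\Omega(T^{5/6}\sqrt{\log T})$. Part (a) shows that the rate in [1] is tight for its type of pricing rule. Part (b) shows that the per-record meaning of privacy is essential to any improvement.

### 3.2 Our Online Learning Algorithm

The collector maintains an ellipsoid $\mathcal E=\{\hat w+Az:\|z\|\le1\}$, with $A$ invertible. PEP has a pricing budget $\epsilon_P\in(0,1]$, a learning budget $\epsilon_L\in(0,1]$, and a parameter $\delta\in[0,1/2)$. Since $Q$ is only an upper bound on bundle sizes, we take $Q\ge3$. Set
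$$\kappa=\frac{\epsilon_L}4,\qquad \eta=\frac1{640m},\qquad B=\Big\lceil\frac{2048}{\kappa^2\eta^2}\ln\big(16\cdot9^{2m+1}N^2Q\big)\Big\rceil.$$

**Algorithm 1 (PEP, collector's side).** Start with $\hat w=0$ and $A=I$. In each round:

1. Publish $(\hat w,A)$ and a test price $\theta_t$ drawn uniformly from $[0,2Q]$.
2. Trade with the owner, who follows Sections 4 and 5. If she explores and sells, store her report, which is an $m\times(m+1)$ matrix.
3. When a batch of $B$ reports is stored, write its average as $[\tilde H\mid\hat r]$, where $\hat r$ is the last column, and empty the store. Let $\hat H=(\tilde H+\tilde H^\top)/2$ and $G=I+\hat H$. If $G\succ0$, replace $(\hat w,A)$ by
$$\hat w'=\hat w+AG^{-1}\hat r,\qquad A'=(1+4\eta)AG^{-1/2}.\tag{2}$$

Update (2) is ridge regression in the coordinates of the current ellipsoid, followed by a slight inflation. The inflation absorbs the noise and prevents any axis from becoming too short.

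**Lemma 1.** *Let $z=A^{-1}(w^*-\hat w)$ satisfy $\|z\|\le1$. Suppose that some $H\succeq0$ satisfies*
$$\operatorname{tr}H\le1,\quad\|A^{-\top}HA^{-1}\|\le2mQ^2,\quad\|\hat H-H\|\le\eta,\quad\|\hat r-Hz\|\le\eta.$$
*Then (2) is executed and the new ellipsoid contains $w^*$. The matrices $P=(AA^\top)^{-1}$ and $P'=(A'A'^\top)^{-1}$ satisfy*
$$\|P'\|\le(1-\eta)\|P\|+2mQ^2,\qquad \ln\frac{\det P'}{\det P}\ge\tfrac12\operatorname{tr}H-10m\eta.$$

Proofs are collected in the Appendix.

## 4 Perturbation in Exploration Rounds

### 4.1 Stage I: Deciding Whether to Explore

Let $\mathcal C=\mathcal E\cap\mathcal W$, or $\mathcal C=\mathcal W$ if this intersection is empty. By solving two convex programs, the owner finds
$$l_t=\min_{w\in\mathcal C}(w^\top s_t)^+,\qquad h_t=\max_{w\in\mathcal C}(w^\top s_t)^+,\qquad g_t=h_t-l_t.$$
We always have $0\le l_t\le h_t\le Q$, and $c_t\in[l_t,h_t]$ whenever $w^*\in\mathcal E$. She sets $\chi_t=1$ with probability
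$$\pi_t(\theta_t)=\tfrac12\exp\big(-\kappa(|\theta_t-h_t|-g_t)^+\big),\tag{3}$$
and $\chi_t=0$ otherwise. If $\chi_t=1$, the round is an exploration round and $p_t=\theta_t$.

Rule (3) concentrates exploration on test prices near her interval of uncertainty. Its exponential tails keep that interval private.

### 4.2 Stage II: Report Perturbation

Call a round *informative* if $\chi_t=1$, $g_t\ge1$ and $\theta_t\in[l_t,h_t]$. In such a round, define
$$u_t=\frac{A^\top s_t}{\|A^\top s_t\|},\qquad y_t=\operatorname{clip}_{[-1,1]}\frac{b_tl_t+(1-b_t)h_t-\hat w^\top s_t}{\|A^\top s_t\|}.$$
Also let $\omega_t=(1-q)/q$ if $b_t=1$, and $\omega_t=1$ if $b_t=0$. In all other rounds, $u_t$, $y_t$ and $\omega_t$ are zero. The raw report is
$$M_t=\tfrac12\omega_t\,[\,u_tu_t^\top\mid y_tu_t\,],\qquad\|M_t\|_F\le1.$$

The use of a uniform price to obtain an unbiased estimate comes from [2] and also appears in [1]. The weight $\omega_t$ corrects for the fact that only selling owners report. Let $\mathcal F_t$ contain the past and the current bundle, but none of the coins of round $t$.

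**Lemma 2.** *Suppose $w^*\in\mathcal E$, and let $z=A^{-1}(w^*-\hat w)$. The residual $\nu_t=\frac12\omega_t(y_t-u_t^\top z)u_t$ has norm at most one, and*
$$\mathbb E[\nu_t\mid\mathcal F_t,\ \chi_t=a_t=1]=0.$$
*Moreover, $\|A^{-\top}u_t\|^2\le4mQ^2$.*

An owner with $\chi_t=a_t=1$ sends $\mathcal R(M_t)$, even when $M_t=0$. Here $\mathcal R$ is the sphere randomizer of Duchi, Jordan and Wainwright [11], which we recall in the Appendix.

**Lemma 3.** *The output laws of $\mathcal R$ at any two points of the Frobenius unit ball are within a factor $e^\kappa$ of each other. For $\|M\|_F\le1$, $\|F\|_F=1$ and $\lambda\in\mathbb R$,*
$$\mathbb E\exp\big(\lambda\langle\mathcal R(M)-M,F\rangle\big)\le\exp(32\lambda^2/\kappa^2).$$

## 5 Perturbation in Exploitation Rounds

**Pricing rule.** If $\chi_t=0$, the price is
$$p_t=(h_t+\Delta Z_t)^+.\tag{4}$$
The independent variable $Z_t$ is a margin $\mu$ plus Laplace noise of scale $1/\epsilon_P$.

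- If $\delta<1/Q$, we take $\mu=\epsilon_P^{-1}\ln Q$.
- If $\delta\ge1/Q$, we take $\mu=\epsilon_P^{-1}\ln(1+\frac{e^{\epsilon_P}-1}{2\delta})$ and condition the noise to lie in $[-\mu,\mu]$.

Shifted noise is an established way to obtain conservative private answers [12], [13], [14]. Define
$$\Lambda=\ln\min\{Q,1/\delta\}.$$
In the first case, $\Pr[Z_t<0]=1/(2Q)$ and $\mathbb EZ_t^+=\mu+1/(2Q\epsilon_P)$. In the second, $Z_t\ge0$ and $\mu\le\epsilon_P^{-1}\ln(2/\delta)$. In both cases,
$$\mathbb EZ_t=\mu\ge1,\qquad\mathbb EZ_t^+\le\frac{\Lambda+1}{\epsilon_P},\qquad\Pr[Z_t<0]\le\frac1{2Q}.\tag{5}$$

**Theorem 1.** *Whatever ellipsoid and test price the collector publishes, his view of a round is $(\epsilon_I+\epsilon_{II}+\epsilon_P+\epsilon_L,\delta)$-LDP. The price alone is $(\epsilon_P+\epsilon_L,\delta)$-LDP.*

Each record enters only one round, so the same guarantee covers the whole transcript.

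## 6 Theoretical Analysis

**Learning performance of PEP.** Call a completed batch *good* if the batch averages of $\mathcal R(M_t)-M_t$ and of $\nu_t$ both have norm at most $\eta/2$. Let $J_t$ indicate that all batches completed before round $t$ are good.

**Lemma 4.** *If $J_t=1$, then $w^*\in\mathcal E$ in round $t$. Moreover, $\Pr[J_t=0]\le1/(8NQ)$.*

**Lemma 5.** *With $\Gamma=2mQ^2/\eta$, the total uncertainty $S=\mathbb E\sum_tJ_tg_t$ satisfies*
$$S\le3N/\kappa+160\,QBm\ln\Gamma.$$

Lemma 4 gives the participation guarantee of [1, Theorem 5] for PEP.

**Theorem 2.** *In every round, $\mathbb E[p_t-c_t]\ge0$ and $\mathbb E[a_t(p_t-c_t)]\ge0$.*

The two lemmas together give our main result.

**Theorem 3.** *There is an absolute constant $C$ such that, for every adaptively chosen sequence of $N$ bundles of size at most $Q$, PEP has regret*
$$R\le\frac{q\Delta(\Lambda+1)}{\epsilon_P}N+CV\Big(\frac N{\epsilon_L}+\frac{m^4\ln^2(mNQ)}{\epsilon_L^2}\,Q\Big).$$

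When $\delta>0$, as MSGD requires, the two additional budgets can be paid for out of $\delta$. This allows a direct comparison.

**Corollary 1.** *Fix $n,v,\epsilon_I,\epsilon_{II}$ and $\delta\in(0,1]$. Suppose that every owner holds at least $Q_0$ records. Then PEP can be tuned to be $(\epsilon_I+\epsilon_{II},\delta)$-LDP with regret $O(T/Q_0+\sqrt T\log T)$. Under the assumption $Q_0\ge T^{1/3}$ of [1], this is $O(T^{2/3})$.*

**Optimality.** The next theorem applies to every mechanism of the form in Section 2.1.

**Theorem 4.** *Let $\epsilon_0>0$ and $0\le\delta<1/2$. Suppose that in each round, given the past, either the collector's view or the price is $(\epsilon_0,\delta)$-LDP. There are constants $\alpha,C_1>0$, depending only on $n,q,\epsilon_0$, with the following properties.*

*(a) On the two-point instance, even if $w^*$ is known, a round with $Q\ge1$ records has conditional expected loss at least*
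$$\max\{\alpha,\ q\Delta\Lambda/\epsilon_0-C_1\}.$$

*(b) If $w^*$ is unknown, a first round with $Q$ records has expected loss at least $\alpha Q$ on some instance.*

**Corollary 2.** *Let all bundles have size $Q$. Fix $n,v,\epsilon_I,\epsilon_{II}$, and allow $\delta\in[0,1/2)$ to depend on $T$.*

*(a) For fixed $\epsilon>\epsilon_I+\epsilon_{II}$, the minimax regret of $(\epsilon,\delta)$-LDP mechanisms is*
$$\Omega\big((1+\Lambda)T/Q+Q\big)\quad\text{and}\quad O\big((1+\Lambda)T/Q+Q\ln^2T\big).$$
*These bounds match when $Q\le\sqrt T/\ln T$.*

*(b) Suppose $Q\le\sqrt T/\ln T$ and $\Lambda\to\infty$. For fixed $\epsilon_0\in(0,1]$, the minimax regret of mechanisms with an $(\epsilon_0,\delta)$-LDP price is*
$$(1+o(1))\,\frac{q\Delta\Lambda}{\epsilon_0}\cdot\frac TQ.$$

At $Q=T^{1/3}$, the optimal regret is therefore $\Theta(T^{2/3})$ for fixed $\delta\in(0,1/2)$, and $\Theta(T^{2/3}\log T)$ for $\delta=0$.

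**Discussion.** We do not claim that the factor $m^4\ln^2(mNQ)$ is optimal. Nor do we claim that the term $\sqrt T\log T$ in Corollary 1 is necessary when large holdings can be divided. The numerical constants are large and have not been tuned for deployment. Owners who tamper with their software are outside our analysis.

## 7 Related Work

### 7.1 Pricing Data

The closest work is [1], from which we take the market and the benchmark. Its learning method builds on Amin, Rostamizadeh and Syed [2]. Ellipsoid pricing is due to Cohen, Lobel and Paes Leme [3], and Niu et al. [4] applied it to selling queries on personal data. Liu, Paes Leme and Schneider [5] also treat randomly flipped feedback. In these three works, the learner sees the feature vector and can decide when to explore. In PEP, the owner makes that decision privately.

### 7.2 Differentially Private Learning and Payments

Zhao, Jiang and Yu [6] obtain regret $\tilde O(n\sqrt T/\epsilon)$ for locally private pricing with generalized linear demand. Chen et al. [7] remove eigenvalue conditions from private regression and stochastic contextual bandits. Our normalization of $u_t$ is in the spirit of their information weighting. Chen and Rakhlin [8] allow adversarial contexts. In these works, the chosen price or action need not be private. Theorem 4 shows that this requirement forces linear regret when $Q=1$.

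Danezis, Kohlweiss and Rial [12] add noise to bills in order to hide consumption, and [14] studies non-negative noise more generally. Muñoz Medina et al. [13] prove a logarithmic lower bound for private answers that must never violate a constraint. Theorem 4(a) uses the same idea of chaining neighboring inputs. Here violations are allowed at a cost, the input is random, and the leading constant is sharp.

## 8 Conclusions

For bundles of $T^{1/3}$ records, the optimal regret exponent in the market of [1] is $2/3$. PEP attains it without distributional assumptions. At this bundle size, the regret has the same order whether or not the cost model is known, because the privacy of the payment already accounts for it. The optimal dependence of the learning term on the dimension remains open.

## Appendix: Proofs

### A. Proof of Proposition 2

Let $K$ count the all-one records, so that $c=\Delta K$. Put $\gamma=q(1-\Delta)>0$. By (1), a price below the cost loses at least $\gamma Q$.

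Let $\tau=\sqrt{Q\ln Q}/5$. Suppose $K$ is a sum of $Q$ independent Bernoulli variables with parameters in $[\frac1{1+e},\frac e{1+e}]$, and let $\bar K$ be its mean. Its variance is at least $Q/6$, so $\tau$ is at most $\frac12\sqrt{\ln Q}$ standard deviations. The Gaussian tail at $\frac12\sqrt{\ln Q}$ is $Q^{-1/8-o(1)}$, and the Berry–Esseen error is $O(Q^{-1/2})$. For large $Q$, therefore,
$$\Pr[K>\bar K+\tau]\ge Q^{-1/4},\qquad\Pr[K\le\bar K]\ge1/3.\tag{6}$$

(a) Condition on the past, the perturbed records and the coins of the pricing rule. This fixes $p$. The raw records remain independent. Each likelihood ratio lies in $[e^{-1},e]$, so (6) applies. If $p\le\Delta(\bar K+\tau)$, the expected loss is at least $\gamma Q^{3/4}$. Otherwise it is at least $q\Delta\tau/3$.

(b) Apply (6) with $\bar K=Q/2$. If $\Pr[p<c]\ge Q^{-3/8}$, the expected loss is at least $\gamma Q^{5/8}$. Otherwise, given $K>\bar K+\tau$, the event $O=\{a=1,\ p>\Delta(\bar K+\tau)\}$ has probability at least $q-Q^{-1/8}$. By privacy, $O$ has probability at least $e^{-\epsilon}(q-\frac12-Q^{-1/8})=\Omega(1)$ under every bundle. The expected loss is at least
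$$\mathbb E[a(p-c)^+]\ge\Delta\tau\Pr[O,\ K\le\bar K]=\Omega(\tau).\qquad∎$$

### B. Proof of Lemma 1

The hypotheses give
$$(1-\eta)(I+H)\preceq G\preceq(1+\eta)I+H.$$
In particular, $G\succ0$. By (2),
$$A'^{-1}(w^*-\hat w')=(1+4\eta)^{-1}G^{-1/2}(Gz-\hat r).$$
The vector $Gz-\hat r=z+(\hat H-H)z+(Hz-\hat r)$ has norm at most $1+2\eta$. Since $1+2\eta\le(1+4\eta)\sqrt{1-\eta}$, the new ellipsoid contains $w^*$.

Next, $P'=(1+4\eta)^{-2}A^{-\top}GA^{-1}$. The upper bound on $G$ and the inequality $(1+\eta)/(1+4\eta)^2\le1-\eta$ give the bound on $\|P'\|$. The lower bound on $G$ and $\det(I+H)\ge1+\operatorname{tr}H$ give
$$\ln\frac{\det P'}{\det P}\ge\ln(1+\operatorname{tr}H)+m\ln(1-\eta)-2m\ln(1+4\eta)\ge\tfrac12\operatorname{tr}H-10m\eta.\qquad∎$$

### C. Proof of Lemma 2

Drop the index $t$. If $g<1$, then $u=\nu=0$, so assume $g\ge1$. Since $w^*\in\mathcal C\subseteq\mathcal E$ and $c\ge0$,
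$$c\in[l,h]\subseteq\big[\hat w^\top s-\|A^\top s\|,\ \hat w^\top s+\|A^\top s\|\big].$$
Thus clipping is inactive and $\|A^\top s\|\ge1/2$. In an informative round, $A^{-\top}u=s/\|A^\top s\|$ has norm at most $2Q\sqrt m$. Also $\|\nu\|\le1$, because $|y|\le1$ and $|u^\top z|\le1$.

For $\theta\in[l,h]$, we have $\pi(\theta)=1/2$. In an informative round, $\omega\Pr[a=1\mid b]=1-q$ for both values of $b$, and $u^\top z=(c-\hat w^\top s)/\|A^\top s\|$. Hence
$$\mathbb E[\chi a\nu\mid\mathcal F_t]=\frac{1-q}{8Q}\,\frac{A^\top s}{\|A^\top s\|^2}\int_l^h\big(l\,\mathbf 1\{\theta\ge c\}+h\,\mathbf 1\{\theta<c\}-c\big)\,d\theta.$$
The integral equals $(h-c)l+(c-l)h-c(h-l)=0$. ∎

### D. Proof of Lemma 3

Identify matrices with vectors in $\mathbb R^D$, where $D=m(m+1)$. The randomizer has three steps.

1. Choose $M'=\pm M/\|M\|_F$ with probabilities $(1\pm\|M\|_F)/2$. If $M=0$, use a fixed unit direction in place of $M/\|M\|_F$.
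2. Draw $\xi$ uniformly from the unit sphere. Let $\sigma$ be the sign of $\langle\xi,M'\rangle$, flipped with probability $1/(1+e^\kappa)$.
3. Output $r_0\sigma\xi$, where $r_0=1/(\tanh(\kappa/2)\,\mathbb E|\xi_1|)$.

The density of $\sigma\xi$ relative to the uniform law lies between $2/(1+e^\kappa)$ and $2e^\kappa/(1+e^\kappa)$. This proves the first claim. By rotational symmetry, the output has mean $M$.

Hölder's inequality gives $\mathbb E|\xi_1|\ge(\mathbb E\xi_1^2)^{3/2}(\mathbb E\xi_1^4)^{-1/2}\ge(3D)^{-1/2}$. Since $\tanh(\kappa/2)\ge0.46\kappa$, we get $r_0\le4\sqrt D/\kappa$.

Let $U=\langle\mathcal R(M),F\rangle$, and let $U'$ be an independent copy. Then $|U|$ has the law of $r_0|\xi_1|$. The even moments of $\xi_1$ are at most those of a centered Gaussian of variance $1/D$. By Jensen's inequality and the convexity of $\cosh$,
$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le\mathbb E\cosh(\lambda(U-U'))\le\mathbb E\cosh(2\lambda U)\le e^{2\lambda^2r_0^2/D}\le e^{32\lambda^2/\kappa^2}.\qquad∎$$

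### E. Proof of Theorem 1

Because $\mathcal C\subseteq\mathcal W$, changing a record moves each of $l$ and $h$ by at most $\Delta$. Hence it moves $(|\theta-h|-g)^+$ by at most 3. The exploration probabilities $\pi,\pi'$ of two neighboring bundles are therefore within a factor $e^{3\kappa}$. Since $\pi'\le1/2$,
$$\frac{1-\pi}{1-\pi'}\le1+\frac{\pi'}{1-\pi'}(1-e^{-3\kappa})\le e^{3\kappa}.$$
So $\chi$ is $3\kappa$-LDP.

Given $\chi$, the price is either the public number $\theta$ or a function of $h/\Delta+Z$. It is thus $(\epsilon_P,\delta)$-LDP by Section 2.2. Given the earlier outputs, the decision is $\epsilon_{II}$-LDP, the perturbed records are $\epsilon_I$-LDP, and $\mathcal R(M)$ is $\kappa$-LDP. The collector's view is a function of these five outputs. Composition proves both claims. ∎

### F. Proof of Lemma 4

Consider a good batch that starts with $w^*\in\mathcal E$, and put
$$H=\frac1{2B}\sum_{t\in\text{batch}}\omega_tu_tu_t^\top.\tag{7}$$
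Then $\operatorname{tr}H\le1/2$, and Lemma 2 gives $\|A^{-\top}HA^{-1}\|\le2mQ^2$.

Let $\Xi$ and $\bar\nu$ be the batch averages of $\mathcal R(M_t)-M_t$ and $\nu_t$. The matrix $\hat H-H$ is the symmetric part of the first $m$ columns of $\Xi$. The vector $\hat r-Hz$ is $\bar\nu$ plus the last column of $\Xi$. So Lemma 1 applies, and the first claim follows by induction.

For the probability bound, take $1/4$-nets of the unit spheres in $\mathbb R^m$ and $\mathbb R^{m+1}$, of sizes at most $9^m$ and $9^{m+1}$. With maxima over net points $\phi,\phi'$, we have [15, Chapter 4]
$$\|\Xi\|\le2\max\phi^\top\Xi\phi',\qquad\|\bar\nu\|\le2\max\phi^\top\bar\nu.$$

Fix a batch index $j$. Let $\iota_t$ indicate that $J_t=1$ and that round $t$ contributes a report to batch $j$. Fix net points, and let $U_t$ be either $\phi^\top(\mathcal R(M_t)-M_t)\phi'$ or $\phi^\top\nu_t$.

Given $\mathcal F_t$ and $\iota_t=1$, the moment generating function of $U_t$ is at most $e^{32\lambda^2/\kappa^2}$. In the first case this is Lemma 3. In the second it follows from Lemma 2 and Hoeffding's lemma. Iterated conditioning gives
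$$\mathbb E\exp\Big(\sum_t\iota_t(\lambda U_t-32\lambda^2/\kappa^2)\Big)\le1.$$
Markov's inequality with $\lambda=\eta\kappa^2/256$ yields
$$\Pr\Big[\sum_t\iota_t=B,\ \sum_t\iota_tU_t\ge B\eta/4\Big]\le e^{-B\eta^2\kappa^2/2048}.$$
If some completed batch is not good, one of these events occurs for the first such batch. There are at most $2\cdot9^{2m+1}N$ events, so the choice of $B$ bounds their union by $1/(8NQ)$. ∎

### G. Proof of Lemma 5

Let $X=\sum_tJ_t\chi_ta_t\omega_t$ be the total weight reported, and let $Y=\sum_tJ_t\chi_t$ count the explorations.

Let $k$ be the number of good batches before the first batch that is not good or is unfinished. Then $Bk\le Y$. Initially $P=I$, and Lemma 1 keeps $\|P\|\le\Gamma$ through these $k$ updates. Thus $\ln\det P\le m\ln\Gamma$ after them.

By (7), the weight of a batch is $2B\operatorname{tr}H$. Summing the determinant inequality of Lemma 1 shows that the $k$ batches have total weight at most $4Bm\ln\Gamma+40m\eta Bk$. The next batch adds at most $B$. Since $40m\eta=1/16$, every outcome satisfies
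$$X\le5Bm\ln\Gamma+Y/16.\tag{8}$$

As in Appendix C,
$$\mathbb E[\chi_ta_t\omega_t\mid\mathcal F_t]=\frac{(1-q)g_t}{4Q}\mathbf 1\{g_t\ge1\}\ge\frac{g_t-1}{16Q}.$$
Also, the integral of (3) over the real line is $g_t+1/\kappa$. Since $J_t$ is $\mathcal F_t$-measurable,
$$\mathbb EX\ge\frac{S-N}{16Q},\qquad\mathbb EY\le\frac{S+N/\kappa}{2Q}.\tag{9}$$
Taking expectations in (8) gives
$$S-N\le80QBm\ln\Gamma+(S+N/\kappa)/2.$$
Rearranging and using $\kappa\le1$ completes the proof. ∎

### H. Proof of Theorem 2

Condition on $\mathcal F_t$ with $J_t=1$, so that $c_t\le h_t\le Q$. The function $\pi_t$ is symmetric about $h_t$, and $[0,2h_t]\subseteq[0,2Q]$. Therefore
$$\mathbb E[\chi_t(p_t-c_t)\mid\mathcal F_t]\ge\frac1{2Q}\int_0^{2Q}(\theta-h_t)\pi_t(\theta)\,d\theta\ge0.$$
Exploitation has probability at least $1/2$. By (4) and (5), it contributes at least $\Delta\mu/2\ge1/4$.

When $J_t=0$, we still have $p_t-c_t\ge-Q$. Lemma 4 now gives
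$$\mathbb E[p_t-c_t]\ge\tfrac78\cdot\tfrac14-\tfrac18>0.$$
Finally, $\mathbb E[a_t(p_t-c_t)\mid p_t,c_t]\ge(1-q)(p_t-c_t)$, which proves the second claim. ∎

### I. Proof of Theorem 3

Draw $Z_t$ in every round, whether or not it is used. If $J_t=1$ and $\chi_t=0$, then $p_t-c_t\le g_t+\Delta Z_t^+$, and $p_t<c_t$ requires $Z_t<0$. In any other round, $p_t\le2Q+\Delta Z_t^+$. Using (1) and $q\le V$, we obtain
$$\rho_t\le q\Delta Z_t^++VQ\,\mathbf 1\{Z_t<0\}+J_tg_t+2VQ(J_t\chi_t+1-J_t).$$
Sum over $t$ and apply (5), (9) and Lemma 4:
$$R\le\frac{q\Delta(\Lambda+1)}{\epsilon_P}N+\frac{VN}2+S+V\Big(S+\frac N\kappa\Big)+\frac V4.$$
The theorem follows from Lemma 5, because $V>1/2$ and $Bm\ln\Gamma=O(m^4\ln^2(mNQ)/\epsilon_L^2)$. ∎

### J. Proof of Corollary 1

Write $\epsilon=\epsilon_I+\epsilon_{II}$. Run PEP with $\epsilon_P=\epsilon_L=\delta/3$, and with $\delta/3$ in place of $\delta$. Let $x,x'$ be the probabilities of an event under neighboring bundles. Theorem 1 gives $e^{-2\delta/3}x\le e^\epsilon x'+\delta/3$. Hence
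$$x\le e^\epsilon x'+\delta/3+(1-e^{-2\delta/3})\le e^\epsilon x'+\delta.$$

Let $Q'=\min\{Q_0,\lceil\sqrt T/\ln T\rceil\}$. Divide each owner's records, by position, into bundles of sizes in $[Q',2Q')$. Costs and values are additive, so the benchmark is unchanged.

There are at most $\lfloor T/Q'\rfloor$ rounds. Since $\rho_t\ge0$, we may pad to this number with empty bundles. Theorem 3 gives
$$R=O(T/Q'+Q'\ln^2T)=O(T/Q_0+\sqrt T\ln T).\qquad∎$$

### K. Proof of Theorem 4

(a) Condition on the past. Define $K$ and $\gamma$ as in Appendix A. Let $\beta_k=\binom Qk2^{-Q}$ and $f=\Pr[p<c]$, and let $\bar\rho$ be the expected loss.

If the view is private, let $a$ be the announced decision. If only the price is private, let $a$ instead be an independent Bernoulli variable of mean $q$. In both cases, $(a,ap)$ is $(\epsilon_0,\delta)$-LDP, and $a=1$ has conditional probability $q$ whenever $p\ge c$. By (1),
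$$\bar\rho\ge\mathbb E[a(p-c)^+]+\gamma Qf.\tag{10}$$

Write $\Pr_k$ for probability given $K=k$. A uniform bundle with $K=k$ becomes a uniform bundle with $K=k+1$ when a random all-zero record is changed to all-one. So, for every real $x$,
$$\Pr\nolimits_k[a=1,\ p<x]\le e^{\epsilon_0}\Pr\nolimits_{k+1}[a=1,\ p<x]+\delta.\tag{11}$$

*The constant bound.* The event $E=\{K\le(Q-1)/2\}$ has probability at least $1/4$, and $\beta_k\le\beta_{k+1}$ for $k\le(Q-1)/2$. Apply (11) with $x=\Delta(k+1)$ and sum over these $k$ with weights $\beta_k$:
$$\Pr[a=1,\ p<c+\Delta,\ E]\le e^{\epsilon_0}f+\delta\Pr[E].$$
On the other hand, $\Pr[a=1,\ E]\ge q\Pr[E]-f$. So (10) gives
$$\bar\rho\ge\Delta\Big(\frac{q-1/2}4-(1+e^{\epsilon_0})f\Big)^++\gamma f.$$
The right side has a positive minimum over $f\in[0,1]$.

*The logarithmic bound.* By enlarging $C_1$, we may assume that $Q$ exceeds any given constant depending on $n,q,\epsilon_0$. Let $k_0=\lfloor Q/2+\sqrt{Q\ln Q}\rfloor<Q$. Hoeffding's inequality gives $\Pr[K>k_0]\le1/Q$. For $k\le k_0$,
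$$\beta_k/\beta_{k+1}=(k+1)/(Q-k)\le e^\zeta,\qquad 0\le\zeta=O\big(\sqrt{\ln Q/Q}\big).$$

Put $\epsilon_1=\epsilon_0+\zeta$ and $\Psi_j=\Pr[a=1,\ p<c+j\Delta]$. Apply (11) with $x=\Delta(k+1+j)$ and sum over $k\le k_0$ with weights $\beta_k$:
$$\Psi_{j+1}\le e^{\epsilon_1}\Psi_j+\delta+1/Q.$$
Since $\Psi_0\le f$, it follows that
$$\Psi_j\le e^{j\epsilon_1}\psi,\qquad\psi=f+(\delta+1/Q)/\epsilon_0.$$

Let $j_0=\lfloor\epsilon_1^{-1}\ln(1/\psi)\rfloor$. We have $\Pr[a=1]\ge q-f$. If $j_0\ge1$, then
$$\mathbb E[a(p-c)^+]\ge\Delta\sum_{j=1}^{j_0}(q-f-\Psi_j)\ge q\Delta j_0-fj_0-\frac1{1-e^{-\epsilon_0}}.$$
For large $Q$, we have $j_0\le\epsilon_0^{-1}\ln(\epsilon_0Q)\le\gamma Q/2$. Hence (10) yields
$$\bar\rho\ge q\Delta j_0+\gamma Qf/2-O(1).\tag{12}$$
If $j_0\le0$, then (12) follows from (10) directly.

Finally, $\psi\le(\delta+1/Q)(Qf+1/\epsilon_0)$ and $\delta+1/Q\le2e^{-\Lambda}$. Therefore
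$$j_0\ge\frac\Lambda{\epsilon_1}-\frac{\ln(2+2Qf+2/\epsilon_0)}{\epsilon_0}-1.$$
The term $\gamma Qf/2$ in (12) absorbs this logarithm up to a constant. Also $\Lambda/\epsilon_0-\Lambda/\epsilon_1\le\zeta\ln Q/\epsilon_0^2=O(1)$. Thus $\bar\rho\ge q\Delta\Lambda/\epsilon_0-C_1$.

(b) Let every record be all-one. Compare $w^*=0$ with the parameter of the two-point instance, under which the bundle costs $\Delta Q$. The first price has the same law in both cases.

A price $p\ge\Delta Q$ loses at least $q\Delta Q$ in the first case. A price $p<\Delta Q$ loses at least $\gamma Q$ in the second. So one of the two expected losses is at least $\frac12\min\{q\Delta,\gamma\}Q$. ∎

### L. Proof of Corollary 2

Here $N=T/Q$. Both lower bounds follow from Theorem 4, since every $\rho_t$ is non-negative.

For the upper bound in (a), apply Theorems 1 and 3 with fixed $\epsilon_P,\epsilon_L$ whose sum is at most $\epsilon-\epsilon_I-\epsilon_{II}$. If $Q\le\sqrt T/\ln T$, then $Q\ln^2T\le N$, so the bounds match.

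For (b), take $\epsilon_L=\Lambda^{-1/4}$ and $\epsilon_P=\epsilon_0-\epsilon_L$. The price is $(\epsilon_0,\delta)$-LDP by Theorem 1. The first term of Theorem 3 is $(1+o(1))q\Delta\Lambda N/\epsilon_0$, and the remaining terms are $O(N\sqrt\Lambda)=o(N\Lambda)$. ∎
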